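\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\bK{\mathbf{K}}
\def\cI{\mathcal{I}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\cX{\mathcal{X}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}

\begin{document}
\title{The Adversarial Influence Function of a Wide ReLU Network\\ Is Not That of Its Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adversarial influence function (AIF) is the first-order change in a fitted model when training becomes robust to attacks of radius $\e$. For a wide two-layer ReLU network there are two natural candidates for it: the closed form for smooth models, evaluated by automatic differentiation, and the AIF of the neural tangent kernel (NTK). We compute the AIF of the globally optimal network in the regularized lazy regime and show that it is neither. The NTK has a cusp on its diagonal, against which the adversary randomizes according to an equilibrium measure. A network of width $N$ reproduces exactly half of this cusp at distances below $N^{-1/2}$. The effect of adversarial training has three limits, separated by the scales $\e=N^{-1}$ and $\e=N^{-1/2}$, and one two-parameter formula gives all three as well as the smooth closed form. In every regime the model sensitivity is linear in $\e$, whereas it is quadratic for smooth models, and we find its constant. The results hold for all $l_p$ attacks. For $l_2$ attacks we obtain the relevant moments of the equilibrium measure in closed form, up to an error inversely proportional to the dimension.
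\end{abstract}

\section{Introduction}
Adversarial training fits a model to the worst input in a small neighborhood of each training point \cite{madry}. Deng, Dwork, Wang and Zhang \cite{deng} proposed to describe its effect by the adversarial influence function (AIF), the derivative of the robust optimizer in the attack radius $\e$ at $\e=0$. For smooth losses they obtained a closed form $-H^{-1}\Phi$. Here $H$ is the Hessian of the training objective, and $\Phi$ is the change in its gradient when each input moves in its direction of steepest ascent. It follows that the model sensitivity, the increase in the clean objective, is $O(\e^2)$. To reach neural networks, they applied a kernel version of their formula to the neural tangent kernel (NTK) of a two-layer ReLU network.

What is the AIF of the wide ReLU network itself? The network is smooth almost everywhere, so one might evaluate the closed form by automatic differentiation. Its predictions converge to those of NTK regression, so one might instead differentiate the robust NTK regressor. We show that both answers are wrong. We introduce a family of functions $\cI_{\eta,\gamma}$ and constants $\cC_\eta>0$, and prove the following for global minimizers of width $N\to\infty$.
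\begin{center}
\begin{tabular}{lcc}
 & change in prediction & model sensitivity\\ \hline
closed form, by automatic differentiation & $\e\,\cI_{0,0}$ & $O(\e^2)$\\
network, $\e\ll N^{-1}$ & $\e\,\cI_{1/2,1/2}$ & $\e\,\cC_{1/2}$\\
network, $N^{-1}\ll\e\ll N^{-1/2}$ & $\e\,\cI_{1/2,1}$ & $\e\,\cC_{1/2}$\\
network, $N^{-1/2}\ll\e\ll1$, and the NTK & $\e\,\cI_{1,1}$ & $\e\,\cC_1$
\end{tabular}
\end{center}
The AIF takes $\e\to0$ first, so the answer is the second row. It differs from the last row for \emph{every} dataset satisfying our standing assumptions.

Section \ref{sec:setup} fixes the model, and Section \ref{sec:family} defines the limits in the table. Section \ref{sec:main} states the main theorems and explains the factor $1/2$. Section \ref{sec:cases} evaluates and compares the limits. All proofs are in the appendix.

\subsection{Related work}
\noindent\textbf{Small-radius expansions}\quad Besides \cite{deng}, first-order expansions of robust optimizers were obtained in \cite{bartl} for Wasserstein balls and smooth losses. The closest work on kernels is by Zhang and Li \cite{zhangli}, who derive limits of adversarially trained kernel regression by expanding the feature map in the input. The feature map of the ReLU NTK has no such expansion, because this kernel has the same cusp as the Laplace kernel \cite{geifman,chenxu}. In \cite[Section 6.1]{deng} the kernel centers move with the attacked inputs, so the cusp is never encountered. Here the predictor stays fixed while the adversary moves the input, as it does for a network.

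\smallskip
\noindent\textbf{Wide networks and the NTK}\quad The NTK was introduced in \cite{jacot}. Zhang and Zhang \cite{zhangzhang} proved that it approximates the leave-one-out influence of a training point in wide regularized two-layer ReLU networks. Our results show that the analogous statement for the AIF is false. Adversarial training near initialization is analyzed in \cite{gao}, and Fu and Wang \cite{fu} prove a linearization theorem for smooth activations. Statistical rates under attack are studied in \cite{hou,peng}. These works do not compute derivatives in $\e$.

\smallskip
\noindent\textbf{Kinks and mixed strategies}\quad Minima of ReLU networks are known to be often nondifferentiable \cite{laurent}, and Williams et al.\ \cite{williams} observed in one dimension that training points attract some neurons and repel others. Randomized adversaries are studied in \cite{meunier}. The variational problem below is Bj\"orck's problem of maximizing mean distance \cite{bjorck}, with a linear term added.

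\section{Setup and Notation}\label{sec:setup}
Let $\cX$ be the unit sphere of $\R^m$, $m\ge3$, and let $|\cdot|$ be the Euclidean norm. We fix data $(x_i,y_i)\in\cX\times\R$, $i\in[n]$, a penalty $\lambda>0$ and $p\in[1,\infty]$. The attack sets are those of \cite{deng}, with their scale factor absorbed into $\e$:
\[
R_i=\{x\in\cX:\|x-x_i\|_p\le\e\}.
\]
Let $P_i$ be the orthogonal projection onto $x_i^\perp$. As $\e\to0$, the sets $(R_i-x_i)/\e$ converge in Hausdorff distance to $D_i=\{s\in x_i^\perp:\|s\|_p\le1\}$.

The network has even width $N$, activation $\sigma(z)=\max(z,0)$ and fixed signs $a_r=(-1)^r$. It and its robust objective are
\[
f_W(x)=\frac1{\sqrt N}\sum_{r=1}^Na_r\sigma(w_r\cdot x),\qquad
L_\e(W)=\frac12\sum_{i=1}^n\max_{x\in R_i}(y_i-f_W(x))^2+\frac\lambda2\|W-W^0\|_F^2 .
\]
The initial weights $w^0_{2k-1}=w^0_{2k}$ are uniform on $\cX$ and independent over $k$, so $f_{W^0}=0$. The pairing and the penalty are standard ways to obtain kernel ridge regression in the limit \cite{chizat,hu}. Let $\hat W_\e$ be any global minimizer of $L_\e$. The model sensitivity of the penalized objective is
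\[
\cS_\e=L_0(\hat W_\e)-L_0(\hat W_0).
\]
Since the number of parameters grows, we record the AIF through its effect on the prediction at a fixed \emph{test point} $x\in\cX\setminus\{\pm x_1,\dots,\pm x_n\}$.

Write $\theta(x,x')$ for the angle between $x$ and $x'$. The NTK is
\[
K(x,x')=c\,(x\cdot x')\,(\pi-\theta(x,x')),\qquad c=\frac1{2\pi}.
\]
Let $\cH$ be its reproducing kernel Hilbert space, $\bK=(K(x_i,x_j))_{i,j}$ and $\alpha=(\bK+\lambda I)^{-1}y$.

\smallskip
\noindent\textbf{Standing assumptions.} Any three or fewer of the $x_i$ are linearly independent, and the ridge residuals $\lambda\alpha_i$ are all nonzero. Both conditions hold for almost every dataset.

\section{A Family of Adversarial Influence Functions}\label{sec:family}
For $x\ne\pm x_j$ put $e_j(x)=P_jx/|P_jx|$ and
\[
G_j^\gamma(x)=c\,(\pi-\theta(x_j,x))P_jx+\gamma\,c\,(x_j\cdot x)\,e_j(x),
\]
and set $G_j^\gamma(x_j)=0$. Then $G_j^1(x)$ is the gradient of $K(\cdot,x)$ at $x_j$ along the sphere. The parameter $\gamma$ weights the part of this gradient that comes from changes of activation pattern. The vector
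\[
g_i=\sum_{j\ne i}\alpha_jG_i^1(x_j)
\]
is the gradient at $x_i$ of the ridge regressor with its $i$-th term removed. For a signed measure $\mu$ with compact support, let
\[
U_\mu(s)=\int|s-t|\,d\mu(t),\qquad E(\mu)=\iint|s-t|\,d\mu(s)\,d\mu(t).
\]

\begin{lemma}[Equilibrium attack]\label{lem:eq}
For $\eta>0$ there is a unique probability measure $\mu_i^\eta$ on $D_i$ that maximizes
\begin{equation}\label{eq:cell}
\eta c\,\alpha_i^2E(\mu)-2\alpha_i\,g_i\cdot\int s\,d\mu(s).
\end{equation}
A probability measure $\mu$ on $D_i$ equals $\mu_i^\eta$ if and only if it is supported on the minimizers over $D_i$ of $s\mapsto\alpha_i\big(g_i\cdot s-\eta c\,\alpha_iU_\mu(s)\big)$.
\end{lemma}

For $\eta=0$, let $\mu_i^0$ be the point mass at the minimizer of $\alpha_ig_i\cdot s$ over $D_i$, when that minimizer is unique. This is the steepest ascent attack of \cite{deng}.

\begin{definition}\label{def:I}
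Let $\phi_i=\int s\,d\mu_i^\eta$ and $E_i=E(\mu_i^\eta)$. Define $\dot\alpha=(\bK+\lambda I)^{-1}b$, where
\[
b_i=\eta c\,\alpha_iE_i-g_i\cdot\phi_i-\sum_{j\ne i}\alpha_j\,\phi_j\cdot G_j^\gamma(x_i),
\]
and set
\[
\cI_{\eta,\gamma}(x)=\sum_{j=1}^n\Big[\dot\alpha_jK(x_j,x)+\alpha_j\,\phi_j\cdot G_j^\gamma(x)\Big],\qquad
\cC_\eta=\frac{\eta c\lambda}{2}\sum_{i=1}^n\alpha_i^2\Big(2\int|s|\,d\mu_i^\eta-E_i\Big).
\]
\end{definition}

The last parenthesis is the energy distance \cite{szekely} between $\mu_i^\eta$ and $\delta_0$. For $\eta>0$ it is positive, because any other centered measure beats $\delta_0$ in \eqref{eq:cell}.

\section{AIF of the Kernel and of Wide Networks}\label{sec:main}
We begin at infinite width. Let $f_\e$ minimize
\[
L_\e^K(f)=\frac12\sum_i\max_{x\in R_i}(y_i-f(x))^2+\frac\lambda2\|f\|_\cH^2 .
\]

\begin{theorem}\label{thm:ntk}
As $\e\to0+$, for every test point $x$,
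\[
\frac{f_\e(x)-f_0(x)}\e\to\cI_{1,1}(x),\qquad
\frac{L_0^K(f_\e)-L_0^K(f_0)}\e\to\cC_1,\qquad
\frac{\|f_\e-f_0\|_\cH^2}\e\to\frac{2\cC_1}\lambda .
\]
\end{theorem}

Thus the predictions are differentiable at $\e=0$, although the optimizer moves by order $\sqrt\e$ in $\cH$. Our main result concerns the network itself.

\begin{theorem}\label{thm:main}
Let $N\to\infty$ and $\e=\e_N\to0+$, and set
\begin{itemize}
\item[I.] $(\eta,\gamma)=(\frac12,\frac12)$ if $N\e\to0$;
\item[II.] $(\eta,\gamma)=(\frac12,1)$ if $N\e\to\infty$ and $N\e^2\to0$;
\item[III.] $(\eta,\gamma)=(1,1)$ if $N\e^2\to\infty$.
\end{itemize}
Then for every test point $x$, uniformly over the choice of global minimizers,
\[
\frac{f_{\hat W_\e}(x)-f_{\hat W_0}(x)}\e=\cI_{\eta,\gamma}(x)+o_p(1),\qquad
\frac{\cS_\e}\e=\cC_\eta+o_p(1).
\]
In case I the convergence is also uniform over all radii in $(0,\e_N]$. In particular, the upper and lower derivatives of $f_{\hat W_\e}(x)$ at $\e=0+$ converge in probability to $\cI_{1/2,1/2}(x)$.
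\end{theorem}

\begin{remark}[Why one half]
Training moves each neuron by order $N^{-1/2}$, so about $\sqrt N$ neurons can reach a kink at $x_i$. Those with $a_r\alpha_i<0$ are attracted to the kink and stop exactly on it. Each has slope of order $N^{-1/2}$, and together they form a cone with half the slope of the kernel's cusp. Those with $a_r\alpha_i>0$ are repelled, and they supply the other half only at distances beyond $N^{-1/2}$. This explains $\eta$. Under attack the attracted neurons slide continuously, while the repelled ones change activation only by jumping across the kink. About $N\e$ of them jump, which explains $\gamma$.
\end{remark}

The closed form for smooth models sees neither effect.

\begin{proposition}\label{prop:auto}
Suppose the $\mu_i^0$ are defined. Evaluate the formula $\dot W=-H^{-1}\Phi$ of \cite[Theorem 4.1]{deng} for $L_0$ at $\hat W_0$, with steepest ascent directions in $D_i$ and the conventions $\sigma'(z)=\one\{z>0\}$, $\sigma''=0$. Then $\langle\nabla_Wf_{\hat W_0}(x),\dot W\rangle=\cI_{0,0}(x)+o_p(1)$.
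\end{proposition}

\section{Case Studies}\label{sec:cases}
\subsection{A single training point}
For $n=1$ we have $g_1=0$. The measure $\mu_1^\eta$ maximizes $E$ and does not depend on $\eta>0$, and $\phi_1=0$ by symmetry. Hence
\[
\cI_{\eta,\gamma}(x)=\eta\,\frac{cE_1}{\lambda+1/2}\,f_0(x),\qquad \cC_\eta=\eta\,\cC_1 .
\]
The AIF of the network is exactly half that of the kernel. In this example adversarial training amplifies the predictions away from $x_1$: to first order it \emph{lowers} the ridge penalty by $\eta cE_1\e$.

\subsection{Euclidean attacks}
Let $d=m-1$. The mean distance between two independent uniform points on the unit sphere of $\R^d$ is $\kappa_d=2^{d-1}\Gamma(d/2)^2/(\sqrt\pi\,\Gamma(d-\frac12))$, which tends to $\sqrt2$.

\begin{theorem}\label{thm:l2}
Let $p=2$, $\eta>0$ and $\varrho_i=\eta c|\alpha_i|\kappa_d/2$. Then $\mu_i^\eta$ is carried by $\{|s|=1\}$ and is never a point mass. Moreover,
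\[
\left|\phi_i+\frac{\sgn(\alpha_i)\,g_i}{\sqrt{|g_i|^2+\varrho_i^2}}\right|\le\frac1{d-1},\qquad
\left|\frac{E_i}{\kappa_d}-\frac{\varrho_i}{\sqrt{|g_i|^2+\varrho_i^2}}\right|\le\frac1{d-1}.
\]
\end{theorem}

The normalized gradient of the smooth theory is therefore shrunk by an amount that depends on the residual. For $m=784$, as in MNIST, both errors are below $0.0013$.

\subsection{Comparing the limits}
\begin{theorem}\label{thm:distinct}
For every $p$ and every dataset satisfying the standing assumptions, $\cI_{1/2,1/2}\ne\cI_{1,1}$. If $p=2$ and all $g_i\ne0$, then $\cI_{0,0}$, $\cI_{1/2,1/2}$, $\cI_{1/2,1}$ and $\cI_{1,1}$ are pairwise distinct.
\end{theorem}

\section{Conclusions and Future Work}
For two-layer ReLU networks, the limits of large width and small attack radius do not commute. The NTK gives the correct first-order effect of adversarial training when $N\gg\e^{-2}$, provided that the adversary is allowed to randomize. Below that width the network retains only half of the kernel's cusp.

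Two questions remain. First, we have not treated the transitions $N\e\asymp1$ and $N\e^2\asymp1$, or datasets that grow with $N$. Second, our theorems concern global minimizers, as does the definition of the AIF. Gradient descent may leave repelled neurons on the costlier side of a kink, and it would be useful to know how this changes cases I and II.

\appendix
\section{Omitted Proofs}
Write $h=N^{-1/2}$. Constants $C$ depend only on the fixed quantities of Section \ref{sec:setup} and the test point. For networks, $O(\cdot)$ and $o(\cdot)$ are meant in outer probability, uniformly over neurons and over choices of minimizers, and assertions hold with probability tending to one. In compactness arguments we first pass to a subsequence along which the convergent statistics of the initialization converge almost surely. The argument is then deterministic.

\subsection{Proof of Lemma \ref{lem:eq}}
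A maximizer exists by weak compactness. Replacing $\mu$ by another probability measure $\mu+\nu$ changes \eqref{eq:cell} by
\[
-2\int\alpha_i\big(g_i\cdot s-\eta c\,\alpha_iU_\mu(s)\big)d\nu(s)+\eta c\,\alpha_i^2E(\nu).
\]
It is classical that $E(\nu)<0$ for every nonzero compactly supported $\nu$ of total mass zero \cite{bjorck,szekely}. This gives uniqueness and sufficiency. For necessity take $\nu=t(\delta_s-\mu)$ and let $t\to0+$. \qed

\subsection{Initialization and first-order conditions}
Let $C_0=2n|y|/\lambda$, so that $\sum_j|\alpha_j|\le C_0/2$. Define the \emph{strips} $B(x)=\{r:|w_r^0\cdot x|\le3C_0h\}$ and $B_i=B(x_i)$, and the empirical kernel $\hat K(x,x')=h^2(x\cdot x')\sum_r\one\{w_r^0\cdot x>0,\ w_r^0\cdot x'>0\}$.

\begin{lemma}\label{lem:init}
(a) $\sup|\hat K-K|=O(h)$ and $\sup_x|B(x)|=O(1/h)$.

(b) $|B(x)\cap B(x')|=O(1)$ for fixed $x\ne\pm x'$, and no neuron lies in three of the $B_i$.

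(c) For $a=\pm1$, the measure $h\sum_{r\in B_i,\,a_r=a}\delta_{(w_r^0\cdot x_i/h,\;w_r^0)}$ converges weakly in probability to $\frac12dt\otimes\Lambda_i$, restricted to $|t|\le3C_0$. Here $\Lambda_i$ is the rotation invariant measure on the unit sphere of $x_i^\perp$ with
\begin{equation}\label{eq:Lambda}
\int\omega\,\one\{\omega\cdot s>0\}\,d\Lambda_i(\omega)=c\,s/|s|,\qquad 0\ne s\in x_i^\perp .
\end{equation}
\end{lemma}
\begin{proof}
Slabs and intersections of two halfspaces form VC classes, so their empirical probabilities are uniformly within $O(N^{-1/2})$ of the true ones \cite{vdv}. Since $m\ge3$, the variable $w_r^0\cdot x$ has a bounded density. This gives (a). The events in (b) have probabilities at most $Ch^2$ and $Ch^3$ per neuron.

For (c), the density of $w_r^0\cdot x_i$ is continuous at $0$, and this variable is independent of the direction of $P_iw_r^0$. So the integral of a bounded continuous function has a mean converging to a limit of the stated form, and variance at most $Ch$. The constant in \eqref{eq:Lambda} follows by differentiating $\mathbb P\big(w_r^0\cdot x_i<0<w_r^0\cdot(x_i+ts)\big)=c\arctan(t|s|)$ at $t=0+$.
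\end{proof}

\begin{lemma}\label{lem:kkt}
Let $0\le\e=o(1)$, and let $W$ be a local minimizer of $L_\e$ with $L_\e(W)\le|y|^2$. Then $|w_r-w_r^0|\le C_0h$, and $y_i-f_W=\lambda\alpha_i+O(h+\e)$ on $R_i$. There are probability measures $\pi_i$, supported on the minimizers of $\alpha_if_W$ over $R_i$, and subgradients $\xi_{ri}(x)\in\partial\sigma(w_r\cdot x)$ such that
\begin{align}
w_r&=w_r^0+ha_r\sum_i\beta_i\int\xi_{ri}(x)\,x\,d\pi_i(x),\label{eq:stat}\\
\lambda\beta_i&=y_i-\int f_W\,d\pi_i .\label{eq:res}
\end{align}
In particular $\beta=\alpha+O(h+\e)$. With $f=\sum_i\beta_i\int K(x,\cdot)\,d\pi_i(x)$,
\begin{equation}\label{eq:lin}
\sup|f_W-f|=O(h),\qquad\|W-W^0\|_F^2=\|f\|_\cH^2+O(h).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Xi_i$ be the compact set of vectors $-(y_i-f_W(x))(ha_r\xi_rx)_r$, where $x$ maximizes $|y_i-f_W|$ on $R_i$ and $\xi_r\in\partial\sigma(w_r\cdot x)$. The upper derivative of the $i$-th loss in a direction $V$ is at most $\max_{\Xi_i}\langle\cdot,V\rangle$. To see this, evaluate the losses of both $W+tV$ and $W$ at a worst input for $W+tV$, apply the mean value theorem, and use that $\partial\sigma$ has a closed graph. Local minimality and separation give $-\lambda(W-W^0)\in\sum_i\operatorname{conv}\Xi_i$. This is \eqref{eq:stat} with $\nu_i=\lambda^{-1}(y_i-f_W)\pi_i$ in place of $\beta_i\pi_i$. All residuals are at most $2|y|$ in modulus, so $|w_r-w_r^0|\le C_0h$.

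Now $f_W(x)=h\sum_ra_r[\sigma(w_r\cdot x)-\sigma(w_r^0\cdot x)]$. For $r\notin B(x)$ the bracket equals $\one\{w_r^0\cdot x>0\}(w_r-w_r^0)\cdot x$. For $r\notin B(x')$ we have $\xi_{ri}(x')=\one\{w_r^0\cdot x'>0\}$. Each neuron violating one of these conditions causes an error $O(h^2)$. Lemma \ref{lem:init}(a) therefore gives \eqref{eq:lin}, with $\nu_i$ in place of $\beta_i\pi_i$.

Put $\beta_i=\nu_i(\cX)$, which is \eqref{eq:res}. Since $K$ is Lipschitz, $f_W=(\bK\beta)_i+O(h+\e)$ on $R_i$. Hence $\beta=\alpha+O(h+\e)$, and the residual on $R_i$ is $\lambda\alpha_i+O(h+\e)$. It has constant sign, so it is constant on the support of $\pi_i$ and $\nu_i=\beta_i\pi_i$.
\end{proof}

Global minimizers satisfy the hypothesis because $L_\e(W^0)=|y|^2/2$. We write $\bar\xi_{ri}=\int\xi_{ri}\,d\pi_i$. For $\e>0$, let $\tilde\mu_i$ be the law of $(x-x_i)/\e$ under $\pi_i$, and let $\tilde\phi_i$ be its mean.

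\subsection{Proof of Theorem \ref{thm:ntk} and of Theorem \ref{thm:main}, case III}
The map $x\mapsto K(x,\cdot)\in\cH$ is continuous. The argument of Lemma \ref{lem:kkt}, with closed convex hulls, thus shows that $f_\e=\sum_i\beta_i\int K(x,\cdot)d\pi_i$, where $\beta$ and $\pi_i$ have the same properties with $h=0$. In case III we have $h=o(\e)$. So one computation covers both settings.

For arguments in $R_i$ and $R_j$, $j\ne i$,
\begin{equation}\label{eq:expand}
\begin{aligned}
K(x_i+\e s,x_i+\e t)&=\tfrac12-c\e|s-t|+O(\e^2),\\
K(x_i+\e s,x_j+\e t)&=K(x_i,x_j)+\e s\cdot G_i^1(x_j)+\e t\cdot G_j^1(x_i)+O(\e^2).
\end{aligned}
\end{equation}
Uniformly on $R_i$, the fitted function at $x_i+\e s$ therefore equals
\[
(\bK\beta)_i+\e\Big[g_i\cdot s-c\,\alpha_iU_{\tilde\mu_i}(s)+\sum_{j\ne i}\alpha_j\tilde\phi_j\cdot G_j^1(x_i)\Big]+o(\e).
\]
By the support property of $\pi_i$, every weak limit of $\tilde\mu_i$ satisfies the criterion of Lemma \ref{lem:eq} with $\eta=1$. Hence $\tilde\mu_i\to\mu_i^1$. Integrating against $\tilde\mu_i$ and using \eqref{eq:res} gives $(\bK+\lambda I)(\beta-\alpha)=\e b+o(\e)$. Expanding $K(\cdot,x)$ at each $x_j$ shows that the prediction at $x$ is $f_0(x)+\e\cI_{1,1}(x)+o(\e)$.

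For $f$ as in Lemma \ref{lem:kkt}, the difference $f-f_0$ equals $\sum_i\beta_i\int K(x,\cdot)\,d(\pi_i-\delta_{x_i})$ plus an element of norm $O(\e)$. By \eqref{eq:expand},
\[
\|f-f_0\|_\cH^2=-c\e\sum_i\alpha_i^2E(\mu_i^1-\delta_0)+o(\e)=2\e\,\cC_1/\lambda+o(\e).
\]
Also $L_0^K(f)-L_0^K(f_0)=\frac12\sum_i(f-f_0)(x_i)^2+\frac\lambda2\|f-f_0\|_\cH^2$, and the first term is $O(\e^2)$. This proves Theorem \ref{thm:ntk}. Finally, Lemma \ref{lem:kkt} gives $f_{\hat W_0}=f_0+O(h)$, $L_0(\hat W_0)=L_0^K(f_0)+O(h)$ and $L_0(\hat W_\e)=L_0^K(f)+O(h)$, which proves case III. \qed

\subsection{The network near a training point}\label{app:local}
From now on $0\le\e=o(h)$. Write $v_r=(w_r-w_r^0)/h$ and
\[
\Psi_r^\beta(v)=\tfrac12|v|^2-a_r\sum_j\beta_j\,\sigma(w_r^0\cdot x_j/h+v\cdot x_j),\qquad\Psi_r=\Psi_r^\alpha .
\]
The minimizers of $\Psi_r^\beta$ have norm at most $\sum_j|\beta_j|$. We only consider configurations with all $|v_r|\le2C_0$. We call one \emph{settled} if $\max_r(\Psi_r(v_r)-\min\Psi_r)=o(1)$.

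\paragraph{Moving one neuron.} Suppose the residual is $\lambda\alpha_j+o(1)$ on each $R_j$, and let $\lambda\beta_j$ be its value of largest modulus. Replacing $v_r$ by $v$ changes $f_W$ by $O(h^2)$, and the change is constant on each $R_j$ up to $O(h\e)$. So $L_\e$ changes by
\begin{equation}\label{eq:one}
\lambda h^2\big[\Psi_r^\beta(v)-\Psi_r^\beta(v_r)\big]+O(h\e+h^4).
\end{equation}
In particular, global minimizers are settled.

\paragraph{Repelling pairs.} Call a pair $(r,j)$ \emph{attracting} if $a_r\alpha_j<0$ and \emph{repelling} otherwise. There is a constant $c_0>0$ such that, in a settled configuration,
\begin{equation}\label{eq:gap}
|w_r\cdot x_j|\ge c_0h\quad\text{for every repelling pair.}
\end{equation}
This is clear if $r\notin B_j$. Otherwise choose $e$ with $e\cdot x_j=1$, and with $e\cdot x_k=0$ if $r$ lies in a second strip $B_k$. For small fixed $t>0$,
\[
-o(1)\le\Psi_r(v_r+te)+\Psi_r(v_r-te)-2\Psi_r(v_r)=t^2|e|^2-|\alpha_j|\,\sigma(t-|w_r\cdot x_j|/h).
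\]
Taking $t|e|^2\le|\alpha_j|/2$ proves \eqref{eq:gap}. Thus each repelling pair has a \emph{state} $\zeta_{rj}=\one\{w_r\cdot x>0\}$ that does not depend on $x\in R_j$.

\paragraph{Neurons in one strip.} Let $B_i^\circ=B_i\setminus\bigcup_{j\ne i}B_j$. For $r\in B_i^\circ$ put
\[
u_r(\beta)=\frac{w_r^0\cdot x_i}h+a_r\sum_{j\ne i}\beta_j(x_i\cdot x_j)\one\{w_r^0\cdot x_j>0\},\qquad\tau_r(\beta)=u_r(\beta)+\frac{|\beta_i|}2,
\]
and $u_r=u_r(\alpha)$, $\tau_r=\tau_r(\alpha)$. In the variable $z=w_r^0\cdot x_i/h+v\cdot x_i$, the function $\Psi_r^\beta$ equals $\frac12(z-u_r(\beta))^2-a_r\beta_i\sigma(z)$ plus a quadratic in $P_iv$. If $(r,i)$ is repelling, it is the minimum of two quadratics, one for each state. Their minimizers differ by $|\beta_i|x_i$, and the minimum for state $1$ is lower by $|\beta_i|\tau_r(\beta)$. By \eqref{eq:one}, a global minimizer therefore satisfies
\begin{equation}\label{eq:state}
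\zeta_{ri}=\one\{\tau_r(\beta)>0\}\quad\text{unless}\quad\tau_r(\beta)=O(\e/h+h^2).
\end{equation}

Let $\delta=\delta_N\to0$ slowly enough to dominate $\e/h$ and the $o(1)$ errors in this classification. Call $r$ \emph{exceptional} in any of three cases:
\begin{itemize}
\item $r$ lies in two of the $B_j$;
\item $r\in B_i^\circ$, the pair $(r,i)$ is attracting, and $u_r$ is within $\delta$ of $0$ or $|\alpha_i|$;
\item $r\in B_i^\circ$, the pair $(r,i)$ is repelling, and $|\tau_r|\le\delta$.
\end{itemize}
By Lemma \ref{lem:init} there are $o(1/h)$ exceptional neurons. Let $Q_i$ be the set of non-exceptional $r\in B_i$ with $(r,i)$ attracting and $0<u_r<|\alpha_i|$. We call these neurons \emph{pinned}.

Let $W$ be settled and satisfy the hypothesis of Lemma \ref{lem:kkt}. For attracting $r\in B_i^\circ$, equation \eqref{eq:stat} gives $w_r\cdot x_i/h=u_r-|\alpha_i|\bar\xi_{ri}+o(1)$. For $r\in Q_i$ this excludes $\bar\xi_{ri}\in\{0,1\}$, so
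\begin{equation}\label{eq:pinned}
|w_r\cdot x_i|\le C\e,\qquad\bar\xi_{ri}=u_r/|\alpha_i|+o(1)\qquad(r\in Q_i).
\end{equation}
Every other non-exceptional neuron has $|w_r\cdot x_i|\ge\delta h/2$, and so has constant sign on $R_i$. Let $A_i$ be the set of those with positive sign. Membership in $A_i$ means $w_r^0\cdot x_i>0$ outside $B_i$. Inside $B_i$ it means $u_r>|\alpha_i|$ for attracting pairs and $u_r>-|\alpha_i|/2$ for repelling pairs. Thus $Q_i$ and $A_i$ depend only on the initialization.

In the rest of the proof of Theorem \ref{thm:main}, $\mu_i=\mu_i^{1/2}$, $\phi_i$ is its mean, and
\[
\Pi_i(s)=g_i\cdot s-\tfrac c2\,\alpha_iU_{\mu_i}(s).
\]

\begin{lemma}[Half of the cusp]\label{lem:half}
For such $W$, the vector $\hat g_i=h\sum_{r\in A_i}a_rw_r$ is $O(1)$ and $P_i\hat g_i\to g_i$. If $\e>0$, then $\tilde\mu_i\to\mu_i$ and, uniformly on $R_i$,
\begin{equation}\label{eq:profile}
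f_W(x_i+\e s)-f_W(x_i)=\e\,[\Pi_i(s)-\Pi_i(0)]+o(\e).
\end{equation}
Moreover, let $t_r=w_r\cdot x_i/\e$ for $r\in Q_i$, and let $q_\omega$ be the quantile function of $-\omega\cdot s$ under $s\sim\mu_i$. Then, weakly,
\begin{equation}\label{eq:quant}
h\sum_{r\in Q_i}\delta_{(w_r^0,\,\bar\xi_{ri},\,t_r)}\to\frac{|\alpha_i|}2\int\!\!\int_0^1\delta_{(\omega,\,\xi,\,q_\omega(\xi))}\,d\xi\,d\Lambda_i(\omega).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:stat} and the law of large numbers,
\[
h\sum_{r\in A_i}a_r(w_r-w_r^0)\to c\sum_j\alpha_j(\pi-\theta(x_i,x_j))\,x_j .
\]
By the pairing, $\sum_ra_rw_r^0\one\{w_r^0\cdot x_i>0\}=0$. Subtracting this from $\sum_{r\in A_i}a_rw_r^0$ leaves only neurons of $B_i$ and exceptional neurons. Put $S(\omega)=\sum_{j\ne i}\alpha_j(x_i\cdot x_j)\one\{\omega\cdot x_j>0\}$, and let $k_a$ be the threshold on $u_r$ that defines $A_i$ for sign $a$. Lemma \ref{lem:init}(c), $\int\omega\,d\Lambda_i=0$ and \eqref{eq:Lambda} give
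\[
h\sum_{r\in A_i}a_rw_r^0\to\frac12\sum_{a=\pm1}a\int\omega\,(aS(\omega)-k_a)\,d\Lambda_i=c\sum_{j\ne i}\alpha_j(x_i\cdot x_j)\,e_i(x_j).
\]
Adding the two limits and projecting proves the first claim.

Pass to a subsequence along which $\tilde\mu_i\to\mu$ and the left side of \eqref{eq:quant} converges. By \eqref{eq:pinned} and Lemma \ref{lem:init}(c), the $(\omega,\xi)$ marginal of the limit is $\frac12|\alpha_i|\,d\Lambda_i\,d\xi$. Since $\xi_{ri}$ is a subgradient,
\[
\tilde\mu_i\{s:t_r+w_r\cdot s>0\}\le\bar\xi_{ri}\le\tilde\mu_i\{s:t_r+w_r\cdot s\ge0\}.
\]
By the portmanteau theorem, every $(\omega,\xi,t)$ in the support of the limit satisfies $\mu\{-\omega\cdot s<t\}\le\xi\le\mu\{-\omega\cdot s\le t\}$. For each $\omega$, this determines $t$ for all but countably many $\xi$. So \eqref{eq:quant} holds with $\mu$ in place of $\mu_i$. Each exceptional neuron has slope $O(h)$, and hence
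\begin{align*}
\frac{f_W(x_i+\e s)-f_W(x_i)}\e&=\hat g_i\cdot s+h\sum_{r\in Q_i}a_r[\sigma(t_r+w_r\cdot s)-\sigma(t_r)]+o(1)\\
&=g_i\cdot s-\frac{\alpha_i}2\iint[\sigma(\omega\cdot(s-s'))-\sigma(-\omega\cdot s')]\,d\Lambda_i(\omega)\,d\mu(s')+o(1)\\
&=g_i\cdot s-\tfrac c2\,\alpha_i[U_\mu(s)-U_\mu(0)]+o(1).
\end{align*}
We used $s\cdot x_i=O(\e)$ and \eqref{eq:Lambda}. The convergence is uniform because the sums are uniformly Lipschitz in $s$. The support property of $\pi_i$ and Lemma \ref{lem:eq} now force $\mu=\mu_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, cases I and II}
Write $W=\hat W_\e$ and $\hat W=\hat W_0$, and let $\hat\beta,\hat\xi,\hat\zeta$ be the multipliers and states of $\hat W$. By \eqref{eq:pinned}, $\hat w_r\cdot x_i=0$ for $r\in Q_i$.

\paragraph{Step 1: the sensitivity.} Let $Z$ be the displacement that moves each $r\in Q_i$ by $\e t_rx_i$, for all $i$, and fixes the other neurons. Let $V$ be either $W-Z$ or $\hat W$. In both cases the residuals are $\lambda\alpha+o(1)$. For $r\in Q_i$, the $r$-th weight of $V$ is orthogonal to $x_i$ and equals
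\[
w_r^0+ha_r\Big(\alpha_i\bar\xi_{ri}x_i+\sum_{j\ne i}\alpha_j\one\{w_r^0\cdot x_j>0\}x_j\Big)+o(h).
\]
Expand $L_0(V+Z)-L_0(V)$. The quadratic terms are $O(\e^2/h)=o(\e)$. The effect of $r\in Q_i$ on the $j$-th loss, $j\ne i$, cancels the matching term from the penalty up to $o(h\e)$. What remains is
\[
L_0(V+Z)-L_0(V)=\lambda\e\sum_i|\alpha_i|\,h\sum_{r\in Q_i}\big(\sigma(t_r)-\bar\xi_{ri}t_r\big)+o(\e).
\]
If $T,T'$ are independent with quantile function $q$, then $\int_0^1\xi q(\xi)d\xi=\frac12\mathbb E\max(T,T')$, and so
\[
\int_0^1\big(\sigma(q(\xi))-\xi q(\xi)\big)d\xi=\tfrac12\mathbb E|T|-\tfrac14\mathbb E|T-T'|.
\]
With \eqref{eq:quant} and $\int|\omega\cdot s|\,d\Lambda_i=2c|s|$, this gives $L_0(V+Z)-L_0(V)=\e\,\cC_{1/2}+o(\e)$.

Taking $V=W-Z$ and using $L_0(V)\ge L_0(\hat W)$ gives $\cS_\e\ge\e\,\cC_{1/2}+o(\e)$. For the converse, $\hat W+Z$ has the same sets $A_i,Q_i$ and the same offsets $t_r$ as $W$. The last display in the proof of Lemma \ref{lem:half} shows that it also satisfies \eqref{eq:profile}. So $L_\e-L_0$ takes the same value at $W$ and at $\hat W+Z$, up to $o(\e)$. From $L_\e(W)\le L_\e(\hat W+Z)$ we get $L_0(W)\le L_0(\hat W+Z)+o(\e)$, that is, $\cS_\e\le\e\,\cC_{1/2}+o(\e)$.

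\paragraph{Step 2: neurons that keep their states.} Put $\Delta_r=w_r-\hat w_r$ and $\rho=\e+|\beta-\hat\beta|$. Say that $r$ \emph{switches} if $\zeta_{rj}\ne\hat\zeta_{rj}$ for some repelling pair $(r,j)$. Only exceptional neurons can switch.

Suppose $r$ does not switch. Let $J_r$ be the set of $j$ for which the numbers $\hat w_r\cdot x_j$ and $w_r\cdot x$, $x\in R_j$, do not all have the same strict sign. For $j\in J_r$ the pair is attracting and $r\in B_j$, so $|J_r|\le2$. Subtract the two versions of \eqref{eq:stat}. If $J_r=\emptyset$, we obtain
\begin{equation}\label{eq:regular}
\Delta_r=ha_r\sum_j\hat\xi_{rj}\big[(\beta_j-\hat\beta_j)x_j+\e\beta_j\tilde\phi_j\big].
\end{equation}
In general, $\Delta_r=\sum_{j\in J_r}k_jx_j+O(h\rho)$ with $k_j=-h|\hat\beta_j|(\bar\xi_{rj}-\hat\xi_{rj})$. If $|\Delta_r\cdot x_j|>C\e$, monotonicity of $\partial\sigma$ gives $k_j\,\Delta_r\cdot x_j\le0$. Thus $k_j\,\Delta_r\cdot x_j\le C\e|k_j|$ always holds. Summing over $j$ yields $|\sum k_jx_j|^2\le O(\rho)\sum|k_j|$, and linear independence gives $\Delta_r=O(\rho)$. For $r\in Q_i$ we have $J_r=\{i\}$, and hence $\Delta_r=\e t_rx_i+O(h\rho)$.

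Let $x$ be the test point or a training point. We split $f_W(x)-f_{\hat W}(x)$ by type of neuron.
\begin{itemize}
\item Exceptional neurons that do not switch contribute $o(1/h)\cdot O(h\rho)=o(\rho)$.
\item Neurons that are neither exceptional nor pinned obey \eqref{eq:regular}. By the law of large numbers they contribute $\sum_j[(\beta_j-\hat\beta_j)K(x_j,x)+\e\alpha_j\phi_j\cdot G_j^0(x)]+o(\rho)$.
\item If $x\ne x_j$, then by Lemma \ref{lem:init}(b), \eqref{eq:quant} and \eqref{eq:Lambda} the set $Q_j$ contributes
\[
\e h(x_j\cdot x)\sum_{r\in Q_j}a_rt_r\one\{w_r^0\cdot x>0\}+o(\rho)=\tfrac12\e c\,\alpha_j(x_j\cdot x)\,\phi_j\cdot e_j(x)+o(\rho).
\]
If $x=x_j$, it contributes $\e h\sum_{r\in Q_j}a_r\sigma(t_r)=\e\Pi_j(0)+o(\e)$.
\end{itemize}
Let $F(x)$ be the contribution of the switching neurons. Steps 3 and 4 will show that
\begin{equation}\label{eq:F}
F(x)=\e\sum_j\alpha_j\phi_j\cdot\big(G_j^\gamma-G_j^{1/2}\big)(x)+o(\e),
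\end{equation}
with $\gamma=\frac12$ in case I and $\gamma=1$ in case II. Given this,
\begin{equation}\label{eq:diff}
f_W(x)-f_{\hat W}(x)=\sum_j\big[(\beta_j-\hat\beta_j)K(x_j,x)+\e\alpha_j\phi_j\cdot G_j^\gamma(x)+\e\one\{x=x_j\}\Pi_j(0)\big]+o(\rho).
\end{equation}
By \eqref{eq:res}, $-\lambda(\beta_i-\hat\beta_i)=\int f_Wd\pi_i-f_{\hat W}(x_i)$. Insert \eqref{eq:profile}, \eqref{eq:diff} and $\int\Pi_i\,d\mu_i=g_i\cdot\phi_i-\frac c2\alpha_iE_i$. The result is $(\bK+\lambda I)(\beta-\hat\beta)=\e b+o(\rho)$. Hence $\rho=O(\e)$ and $\beta-\hat\beta=\e\dot\alpha+o(\e)$, and \eqref{eq:diff} at the test point is the assertion of the theorem.

\paragraph{Step 3: no neuron switches in case I.} Here $\e=o(h^2)$. First consider $r\in B_j\cap B_k$. Up to an additive constant and finitely many choices of signs, $\Psi_r$ depends only on $t=(w_r^0\cdot x_j,w_r^0\cdot x_k)/h$. Minimizing it reduces to a proximal problem in the span of $x_j,x_k$, whose base point is an invertible affine function of $t$. The value of a proximal problem is semiconcave in the base point, hence differentiable almost everywhere, and at such points the minimizer is unique. So the set of $t$ admitting two $\delta'$-minimizers at distance at least $2c_0$ has area tending to $0$ with $\delta'$. The expected number of neurons with $t$ in a set is at most $C$ times its area. Since $W$ and $\hat W$ are settled, \eqref{eq:gap} shows that no neuron in two strips switches.

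For the other neurons we locate $\beta$ more precisely. Let $w_r^*=w_r^0+hv_r^*$, where $v_r^*$ is a minimizer of $\Psi_r$ chosen as a measurable function of $(w_r^0,a_r)$. Outside the strips,
\[
w_r-w_r^*=ha_r\sum_j(\beta_j-\alpha_j)\one\{w_r^0\cdot x_j>0\}x_j+O(h\e).
\]
Inside the strips, $w_r-w_r^*$ is $O(h)$ for exceptional $r$, and $o(h)$ otherwise because $W$ is settled. Since $\beta-\alpha=O(h)$, it follows that $f_W(x_i)=f_{W^*}(x_i)+(\bK(\beta-\alpha))_i+o(h)$. By \eqref{eq:res} and \eqref{eq:profile},
\[
\beta=\beta^*+o(h),\qquad\beta^*:=\alpha+(\bK+\lambda I)^{-1}\big(y_i-\lambda\alpha_i-f_{W^*}(x_i)\big)_i .
\]
The same holds for $\hat\beta$. By \eqref{eq:state}, a switching neuron must therefore have $\tau_r(\beta^*)=o(h)$.

Each initial pair of neurons contributes at most $Ch^2$ to $f_{W^*}$, and hence to $\beta^*$. Condition on all initial pairs except that of $r$. The event $|\tau_r(\beta^*)|\le\delta'h$ then confines $w_r^0\cdot x_i$ to at most $2^n$ fixed intervals of length $2\delta'h^2+Ch^3$. By a union bound, it occurs for some $r$ with probability at most $C(\delta'+h)$. As $\delta'$ is arbitrary, $F=0$ with probability tending to one. Steps 1--3 use only an upper bound on $\e$, which gives the uniformity claimed in case I.

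\paragraph{Step 4: the switching neurons in case II.} Here $h^2=o(\e)$. For $r\in B_i^\circ$ with $(r,i)$ repelling, put
\[
T_r=h\tau_r+\e\,w_r^0\cdot\phi_i .
\]
Let $M$ be the set of such $r$, over all $i$, with $\zeta_{ri}\ne\one\{T_r>0\}$. We claim that $|M|=o(N\e)$. The error in \eqref{eq:state} is too large to show this, so we correct all of $M$ at once and optimize again.

By \eqref{eq:state}, $\tau_r=o(1)$ on $M$. Moving each $r\in M$ by $\pm h|\alpha_i|x_i$ into its other state thus gives a settled configuration $\tilde W$. Since $|M|=O(1/h)$, we have $\sup|f_{\tilde W}-f_W|=o(1)$ and $L_\e(\tilde W)=L_\e(W)+o(1)$. Let $W'$ minimize $L_\e$ subject to $|v_r'-\tilde v_r|\le\delta_0$ for all $r$, where $\delta_0$ is a small constant. On this set the residual signs are fixed, and by \eqref{eq:gap} so are the states. Hence $\alpha_jf_{W'}(x)$ is concave in the weights for $x\in R_j$, and $L_\e$ is $\lambda$-strongly convex there.

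As $L_\e(W')\ge L_\e(W)$, we get $\|W'-\tilde W\|_F=o(1)$, and so $\sup|f_{W'}-f_W|=o(1)$. Applying \eqref{eq:one} at $W'$ with $v=\tilde v_r$ shows that $W'$ is settled. Each $\Psi_r$ is strongly convex on its ball, so $v_r'-\tilde v_r=o(1)$. The constraints are therefore inactive, and $W'$ is a local minimizer. By Lemmas \ref{lem:kkt} and \ref{lem:half} its multipliers satisfy
\[
\beta'=\alpha+O(h),\qquad z_j:=\int x\,d\pi_j'=x_j+\e\phi_j+o(\e).
\]

Consider the Lagrangian
\[
\cL(V)=\sum_j\Big[\lambda\beta_j'\Big(y_j-\int f_V\,d\pi_j'\Big)-\frac{(\lambda\beta_j')^2}2\Big]+\frac\lambda2\|V-W^0\|_F^2 .
\]
We have $\cL\le L_\e$, with equality at $W'$. Hence $\cL(W)\le L_\e(W)\le\cL(W')$. Up to a constant, $\cL/\lambda$ is a sum of one-neuron functions $\ell_r$. If $\sigma(z)$ is replaced by $\zeta_{rj}'z$ in the repelling terms, then $\ell_r$ becomes convex, and $w_r'$ minimizes it by \eqref{eq:stat}. For $r\notin M$ the states of $W$ and $W'$ agree, so $\ell_r(w_r)\ge\ell_r(w_r')$.

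For $r\in M\cap B_i^\circ$ in state $\zeta$, we have $\ell_r(w)=\frac12|w-w_r^0|^2-w\cdot d_\zeta$, where
\[
d_\zeta=\zeta h|\beta_i'|z_i+ha_r\sum_{j\ne i}\beta_j'\one\{w_r^0\cdot x_j>0\}z_j .
\]
The minimum of this quadratic is $-w_r^0\cdot d_\zeta-\frac12|d_\zeta|^2$. Its value for $\zeta=0$ exceeds its value for $\zeta=1$ by $h|\beta_i'|(T_r+o(\e))$. Thus $\ell_r(w_r)-\ell_r(w_r')\ge h|\beta_i'|(|T_r|-o(\e))$ on $M$. Summing gives $\sum_{r\in M}|T_r|\le o(\e)|M|$, so at least half of $M$ has $|T_r|=o(\e)$. For every fixed $\delta'$, the expected number of neurons with $|T_r|\le\delta'\e$ is at most $C\delta'N\e$. This proves the claim.

By \eqref{eq:state} and $\hat\beta=\alpha+O(h)$, we have $\hat\zeta_{ri}=\one\{\tau_r>0\}$ for all but $O(1)$ of these neurons. Each switching neuron contributes $O(h^2)$ to $F$. We may therefore discard $o(N\e)$ neurons, including all those in two strips. A remaining switching neuron $r\in B_i^\circ$ has $\tau_r=o(1)$ and $\Delta_r=(\zeta_{ri}-\hat\zeta_{ri})h|\alpha_i|x_i+o(h)$. It contributes $(\zeta_{ri}-\hat\zeta_{ri})h^2\alpha_i\chi(w_r^0)+o(h^2)$, where
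\[
\chi(\omega)=(x_i\cdot x)\one\{\omega\cdot x>0\}\ \text{ if }x\ne x_i,\qquad\chi=\tfrac12\ \text{ if }x=x_i .
\]
Given the direction $\omega$ of $P_iw_r^0$, the difference $\one\{T_r>0\}-\one\{\tau_r>0\}$ is the signed indicator of an interval for $w_r^0\cdot x_i$. This interval lies within $Ch$ of $0$ and has signed length $\e\,\omega\cdot\phi_i+o(\e)$. So there are $O(N\e)$ switching neurons, and, summing over $r\in B_i^\circ$ with $(r,i)$ repelling,
\[
\frac1{N\e}\sum_r\big(\one\{T_r>0\}-\one\{\tau_r>0\}\big)\chi(w_r^0)\to\frac12\int(\omega\cdot\phi_i)\,\chi(\omega)\,d\Lambda_i(\omega).
\]
Indeed, the mean converges to this limit and the variance is at most $C/(N\e)$. By \eqref{eq:Lambda}, the limit is $\frac c2(x_i\cdot x)\,\phi_i\cdot e_i(x)$ if $x\ne x_i$, and $0$ if $x=x_i$. This is \eqref{eq:F} with $\gamma=1$. \qed

\subsection{Proof of Proposition \ref{prop:auto}}
Let $J(x)=(ha_r\one\{\hat w_r\cdot x>0\}x)_r$ be the formal gradient in $W$. Pinned neurons have $\sigma'=0$ at $x_i$. By Lemma \ref{lem:half}, the formal input gradient $\nabla_xf_{\hat W_0}(x_i)$ thus has tangential part $g_i+o(1)$. So the steepest ascent direction $\hat\phi_i$ converges to the atom $\phi_i$ of $\mu_i^0$.

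We have $H=\lambda I+\sum_iJ(x_i)J(x_i)^T$ and $\Phi=\sum_i[(\nabla_xf_{\hat W_0}(x_i)\cdot\hat\phi_i)J(x_i)-\lambda\hat\beta_iJ_i']$, where $J_i'=(ha_r\one\{\hat w_r\cdot x_i>0\}\hat\phi_i)_r$. The equation $H\dot W=-\Phi$ says that
\[
\dot W=\sum_i\big[k_iJ(x_i)+\hat\beta_iJ_i'\big],\qquad\lambda k_i=-\langle J(x_i),\dot W\rangle-\nabla_xf_{\hat W_0}(x_i)\cdot\hat\phi_i .
\]
By the law of large numbers, $\langle J(x_i),J(x)\rangle\to K(x_i,x)$ and $\langle J_i',J(x)\rangle\to\phi_i\cdot G_i^0(x)$. Hence $k\to\dot\alpha$ for $\eta=\gamma=0$, and $\langle J(x),\dot W\rangle\to\cI_{0,0}(x)$. \qed

\subsection{Proof of Theorem \ref{thm:l2}}
Drop the index $i$ and put $v=-\sgn(\alpha)g$. The measure $\mu=\mu^\eta$ maximizes $\varrho E(\mu)/\kappa_d+v\cdot\phi$ over probability measures on the unit ball of $\R^d$. Replacing each point by a distribution on the sphere with the same mean does not decrease $E$, by Jensen's inequality. By uniqueness, $\mu$ is carried by the sphere. For $v=0$ it is also rotation invariant. So $\kappa_d$ is the maximum of $E$, and $\kappa_d$ is nondecreasing in $d$. The formula for $\kappa_d$ then gives
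\begin{equation}\label{eq:kappa}
1-\frac{\kappa_{d-1}}{\kappa_d}\le1-\frac{\kappa_{d-1}}{\kappa_{d+1}}=\frac1{4(d-1)^2}.
\end{equation}
We claim that
\begin{equation}\label{eq:sandwich}
\kappa_{d-1}\sqrt{1-|\phi|^2}\le E(\mu)\le\kappa_d\sqrt{1-|\phi|^2}.
\end{equation}
The left side is the energy of the uniform measure on a hyperplane section of the sphere centered at $\phi$, and $\mu$ maximizes $E$ among measures with its mean.

The right inequality is trivial if $|\phi|=1$. Otherwise we use conformal covariance, as in \cite{lieb}. The Lorentz boost taking $(1,\phi)/\sqrt{1-|\phi|^2}$ to $(1,0)$ maps $(1,s)$, $|s|=1$, to $k(s)(1,Ts)$, where $|Ts|=1$ and $k(s)=(1-\phi\cdot s)/\sqrt{1-|\phi|^2}$. Invariance of the Minkowski product gives $|s-t|^2=k(s)k(t)|Ts-Tt|^2$. Therefore
\[
E(\mu)=E\big(T_\#(\sqrt k\,\mu)\big)\le\kappa_d\Big(\int\sqrt k\,d\mu\Big)^2\le\kappa_d\int k\,d\mu=\kappa_d\sqrt{1-|\phi|^2}.
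\]

Let $A=\sqrt{\varrho^2+|v|^2}$, and define the unit vectors $Y=(\sqrt{1-|\phi|^2},\phi)$ and $Y^*=(\varrho,v)/A$. By \eqref{eq:sandwich} the optimal value is at most $A\,Y\cdot Y^*$. The hyperplane section centered at $v/A$ achieves $A-(1-\kappa_{d-1}/\kappa_d)\varrho^2/A$. With \eqref{eq:kappa},
\[
|Y-Y^*|^2=2(1-Y\cdot Y^*)\le\frac{(\varrho/A)^2}{2(d-1)^2}.
\]
This proves the bound on $\phi$. It also shows that the first coordinate of $Y$ is positive, so $\mu$ is not a point mass. By \eqref{eq:kappa} and \eqref{eq:sandwich}, $|E/\kappa_d-\varrho/A|\le\frac1{\sqrt2(d-1)}+\frac1{4(d-1)^2}\le\frac1{d-1}$. \qed

\subsection{Proof of Theorem \ref{thm:distinct}}
Take $x=x_j\cos t+e\sin t$ with a unit vector $e\perp x_j$ and small $t\ne0$. The $j$-th term of $\cI_{\eta,\gamma}(x)$ is
\[
c\,\dot\alpha_j(\pi-|t|)\cos t+c\,\alpha_j(\phi_j\cdot e)\big[(\pi-|t|)\sin t+\gamma\sgn(t)\cos t\big],
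\]
and the other terms are smooth at $t=0$. The jumps of the function and of its first two derivatives at $0$ determine, in turn, $\gamma\phi_j\cdot e$, $\dot\alpha_j$ and $\phi_j\cdot e$. So two equal members of the family have the same $\phi_j$, $\gamma\phi_j$ and $b$. If both have $\eta>0$, they also have the same $E_j$, since $E_j$ is the largest energy among measures with mean $\phi_j$.

If $\cI_{1/2,1/2}=\cI_{1,1}$, it follows that all $\phi_j=0$. Then $E_j>0$ and $b_j=\eta c\,\alpha_jE_j$ takes different values for $\eta=\frac12$ and $\eta=1$, a contradiction.

Now let $p=2$ and all $g_j\ne0$. Then $\phi_j\ne0$ for every $\eta\ge0$. This is clear for $\eta=0$. For $\eta>0$, a centered maximizer would be uniform on the sphere, and Lemma \ref{lem:eq} would force $g_j=0$. Members with different $\gamma$ are therefore distinct. Finally, $\cI_{1/2,1}=\cI_{1,1}$ would require $\frac12c\,\alpha_jE_j=c\,\alpha_jE_j$, whereas $E_j>0$ by Theorem \ref{thm:l2}. \qed

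\end{document}
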